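\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Convergence of $\alpha$ Belief Propagation without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\alpha$ belief propagation ($\alpha$-BP) is a message-passing algorithm that
contains standard belief propagation as a special case. Liu, Vu, Li and
Rasmussen proved that it converges to a unique fixed point on a binary pairwise
Markov random field whenever an explicit matrix has largest singular value below
one. Their proof, like the earlier one of Mooij and Kappen for standard belief
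propagation, differentiates the update, bounds the derivative over all messages,
and applies a mean value theorem. We replace these three steps by one
term-by-term comparison of series, which uses only that odd powers are
increasing. The theorem follows at full strength. The same inequality gives
convergence under a weaker condition on the spectral radius.
\end{abstract}

\section{Introduction}
Computing the marginals of a joint distribution is a basic task of Bayesian
inference. Belief propagation (BP) does it exactly on trees by passing messages
along edges. On a graph with loops the messages may oscillate, or settle at a
point that depends on the initialization. It is therefore useful to have
conditions that exclude both, for BP and for its variants.

Such conditions usually come from showing that the update is a contraction.
Ihler, Fisher and Willsky \cite{ihler} do so by following the dynamic range of
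message errors. Closest to this work, Mooij and Kappen \cite{mooij} describe each
binary message by one real number and bound the Jacobian of the update. Theirs is
the simplest earlier argument that we know.

The differential method has also been applied to variants of BP. Roosta,
Wainwright and Sastry \cite{roosta} use it for reweighted sum-product
algorithms. Liu, Vu, Li and Rasmussen \cite{liu} use it, with a lemma from
\cite{roosta}, for the $\alpha$-BP algorithm of \cite{liu19}. More recently,
Bouttier, Jardri and Den\`eve \cite{bouttier} follow \cite{mooij} in their
analysis of circular BP.

In this work we give a simpler proof of the main theorem of \cite{liu}. Every
real number $h$ is a sum of increasing functions of $h$,
\[
  h=\tanh h+\tfrac13\tanh^3 h+\tfrac15\tanh^5 h+\cdots .
\]
Sending a field $h$ across an edge multiplies the term of degree $k$ by $\tau^k$,
where $\tau\in(-1,1)$ measures the strength of the edge. When $h$ changes, all
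terms move in the same direction, so the edge passes on at most a fraction
$|\tau|$ of the change. The resulting proof has the following features:
\begin{itemize}
\item[a.] It needs no derivative of the update, no maximization over messages,
  and no mean value theorem.
\item[b.] It uses no lemma from the BP literature. It quotes only the series of
  $\artanh$ and the Banach fixed point theorem.
\item[c.] It covers every graph, all signs of the couplings, all external
  fields, and all real edge parameters $\alpha_{ts}$.
\end{itemize}
The coordinates and the use of a contraction are taken from \cite{mooij}, and the
matrix from \cite{liu}. Our contribution is the proof of the contraction
estimate. The Appendix compares it with the earlier proofs.

\section{Preliminary}
This section records the elementary facts that we use, and then the model.

\subsection{Elementary Facts}
For $x\in\{-1,1\}$ and $a\in\RR$ we have $e^{ax}=\cosh a+x\sinh a$. Hence, as
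functions of $x$,
\begin{equation}\label{eq:linear}
  e^{ax}\propto 1+x\tanh a .
\end{equation}
This is the familiar identity behind the high-temperature expansion of the Ising
model. We also use the logarithmic series
\begin{equation}\label{eq:series}
  \artanh y=\frac12\log\frac{1+y}{1-y}=\sum_{k\ \mathrm{odd}}\frac{y^k}{k},
  \qquad |y|<1,
\end{equation}
where $k$ runs over $1,3,5,\dots$.

The Banach fixed point theorem is used in the following form. Suppose that
$\bm F:\RR^d\to\RR^d$ satisfies
$\|\bm F(\bm z)-\bm F(\bm z')\|\le c\|\bm z-\bm z'\|$ for all $\bm z,\bm z'$, with
some norm and some $c<1$. Then $\bm F$ has exactly one fixed point, and its
iterates converge to that point from every start.

Absolute values of vectors and inequalities between vectors are taken entrywise.

\subsection{Graphical Models}
Let $(\Vv,\Ee)$ be a finite simple graph. We write $\Nn(t)$ for the neighbors of
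$t$, and $\vec{\Ee}$ for the set of directed edges, two for each edge. A pairwise
Markov random field is a distribution
\[
  p(\bm x)\propto\prod_{s\in\Vv}\phi_s(x_s)\prod_{(t,s)\in\Ee}\phi_{ts}(x_t,x_s)
\]
with strictly positive potentials, where $\phi_{ts}(x_t,x_s)=\phi_{st}(x_s,x_t)$.

\section{$\alpha$ Belief Propagation Algorithm}
Each edge carries a real parameter $\alpha_{ts}=\alpha_{st}$. Each directed edge
$t\to s$ carries a positive message $m_{ts}(x_s)$, which we normalize to sum to
one. The update rule of $\alpha$-BP \cite{liu} is
\begin{equation}\label{eq:rule}
  m^{\mathrm{new}}_{ts}(x_s)\propto m_{ts}(x_s)^{1-\alpha_{ts}}
  \sum_{x_t}\phi_{ts}(x_t,x_s)^{\alpha_{ts}}
  \bigg[\phi_t(x_t)\,m_{st}(x_t)^{1-\alpha_{ts}}
  \prod_{w\in\Nn(t)\setminus s}m_{wt}(x_t)\bigg].
\end{equation}
Taking every $\alpha_{ts}=1$ gives standard BP. As in the analysis of \cite{liu},
one iteration updates all messages in parallel. Other schedules are treated in
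Section~\ref{sec:alt}.

\section{Convergence of $\alpha$-BP with a Binary State Space}
We now take the setting of \cite{liu}. The variables lie in $\{-1,1\}$, and
\[
  \phi_{ts}(x_t,x_s)=e^{\theta_{ts}x_tx_s},\qquad \phi_s(x_s)=e^{\theta_sx_s}.
\]
Put $\tau_{ts}=\tanh(\alpha_{ts}\theta_{ts})$, so that
$|\tau_{ts}|=\tanh|\alpha_{ts}\theta_{ts}|<1$. The matrix
$\bm M=\bm M(\bm\alpha,\bm\theta)$ is indexed by directed edges and has entries
\begin{equation}\label{eq:M}
  M_{(t\to s),(u\to v)}=
  \begin{cases}
    |1-\alpha_{ts}|, & u=t,\ v=s,\\
    |1-\alpha_{ts}|\,|\tau_{ts}|, & u=s,\ v=t,\\
    |\tau_{ts}|, & u\in\Nn(t)\setminus s,\ v=t,\\
    0, & \text{otherwise}.
  \end{cases}
\end{equation}

\begin{thm}[{\cite[Theorem~1]{liu}}]\label{thm:main}
Suppose that the largest singular value $\lambda^*$ of $\bm M$ satisfies
$\lambda^*<1$. Then $\alpha$-BP has exactly one fixed point, and converges to it
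from all positive initial messages.
\end{thm}

\begin{proof}
Each message can be written as $m_{ts}(x)\propto e^{z_{ts}x}$ for exactly one
$z_{ts}\in\RR$. The bracket in \eqref{eq:rule} is then proportional to
$e^{h_{ts}x_t}$, where
\[
  h_{ts}=h_{ts}(\bm z)
  =\theta_t+(1-\alpha_{ts})z_{st}+\sum_{w\in\Nn(t)\setminus s}z_{wt}.
\]
By \eqref{eq:linear}, the sum over $x_t$ in \eqref{eq:rule} is proportional to
\[
  \sum_{x_t=\pm1}(1+\tau_{ts}x_tx_s)(1+x_t\tanh h_{ts})
  =2\,(1+x_s\tau_{ts}\tanh h_{ts}).
\]
Using \eqref{eq:linear} once more, we see that one iteration is the map
$\bm z\mapsto\bm F(\bm z)$ on $\RR^{\vec{\Ee}}$ given by
\begin{equation}\label{eq:F}
  F_{ts}(\bm z)=(1-\alpha_{ts})z_{ts}
  +\artanh\big(\tau_{ts}\tanh h_{ts}(\bm z)\big).
\end{equation}

Let $|\tau|<1$ and $h\ge h'$, and put $a=\tanh h$ and $b=\tanh h'$. For odd $k$ we
have $a^k-b^k\ge0$ and $|\tau^k|\le|\tau|$. So \eqref{eq:series} gives
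\begin{equation}\label{eq:key}
  |\artanh(\tau a)-\artanh(\tau b)|
  =\bigg|\sum_{k\ \mathrm{odd}}\tau^k\,\frac{a^k-b^k}{k}\bigg|
  \le|\tau|\sum_{k\ \mathrm{odd}}\frac{a^k-b^k}{k}
  =|\tau|\,|h-h'|.
\end{equation}
The two ends of \eqref{eq:key} are symmetric in $h$ and $h'$, so the bound holds
in either order.

For any $\bm z,\bm z'$, put $\bm d=|\bm z-\bm z'|$. By \eqref{eq:F},
\eqref{eq:key} and the triangle inequality,
\begin{equation}\label{eq:entry}
  |F_{ts}(\bm z)-F_{ts}(\bm z')|
  \le|1-\alpha_{ts}|\,d_{ts}
  +|\tau_{ts}|\bigg(|1-\alpha_{ts}|\,d_{st}
  +\sum_{w\in\Nn(t)\setminus s}d_{wt}\bigg)
  =(\bm M\bm d)_{ts}.
\end{equation}
Hence
$\|\bm F(\bm z)-\bm F(\bm z')\|_2\le\|\bm M\bm d\|_2\le\lambda^*\|\bm z-\bm z'\|_2$.
By the Banach fixed point theorem, $\bm F$ has exactly one fixed point and the
iterates converge to it. The messages $m_{ts}(x)=\frac12(1+x\tanh z_{ts})$
converge with them.
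\end{proof}

\begin{rem}
The symmetric form of the potentials, assumed in \cite{liu}, is not needed. All
positive potentials on binary variables can be written as
\[
  \phi_s(x_s)\propto e^{\theta_sx_s},\qquad
  \phi_{ts}(x_t,x_s)\propto
  e^{\theta_{ts}x_tx_s+\beta_{ts}x_s+\beta_{st}x_t}.
\]
The two extra terms add the constant $\alpha_{ts}\beta_{ts}$ to $F_{ts}$ and the
constant $\alpha_{ts}\beta_{st}$ to $h_{ts}$. Both cancel in differences, so
\eqref{eq:entry} and Theorem~\ref{thm:main} hold with the same matrix $\bm M$.
\end{rem}

\section{Alternative Convergence Conditions for $\alpha$-BP}\label{sec:alt}
The proof of Theorem~\ref{thm:main} is complete, and it used the Euclidean norm
only after \eqref{eq:entry}. A different norm gives the remaining convergence
conditions of \cite{liu} together with a weaker one. For standard BP the
spectral radius condition is due to \cite{mooij}. The passage from an entrywise
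bound to convergence under general schedules is classical \cite{robert}, and we
include its short proof.

\begin{cor}\label{cor:rho}
Suppose that the spectral radius of $\bm M$ satisfies $\rho(\bm M)<1$. Then
$\alpha$-BP has exactly one fixed point. It converges to that point from all
positive initial messages, even if each step updates only some of the messages,
provided that every message is updated infinitely often. In particular, this
holds if
\begin{equation}\label{eq:col}
  \max_{u\to v}\bigg[|1-\alpha_{uv}|\,(1+|\tau_{uv}|)
  +\sum_{w\in\Nn(v)\setminus u}|\tau_{vw}|\bigg]<1
\end{equation}
or if
\begin{equation}\label{eq:row}
  \max_{t\to s}\Big[|1-\alpha_{ts}|\,(1+|\tau_{ts}|)
  +(|\Nn(t)|-1)\,|\tau_{ts}|\Big]<1 .
\end{equation}
\end{cor}

\begin{proof}
Let $\bm 1$ be the all-ones vector. Since $\rho(\bm M)<1$, the series
$\bm r=\sum_{n\ge0}\bm M^n\bm 1$ converges. We have $\bm r\ge\bm 1$ and
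$\bm M\bm r=\bm r-\bm 1\le c\,\bm r$, where $c=1-1/\max_e r_e<1$ and $e$ ranges
over $\vec{\Ee}$. By \eqref{eq:entry}, $\bm F$ contracts the norm
$\|\bm z\|=\max_e|z_e|/r_e$ by the factor $c$. It therefore has exactly one fixed
point $\bm z^*$.

Suppose that $\|\bm z-\bm z^*\|\le\varepsilon$ at some step. Any entry updated from
such a vector satisfies $|z_e-z_e^*|\le c\,\varepsilon\,r_e$. Thus the error stays
at most $\varepsilon$, and it is at most $c\,\varepsilon$ once every entry has been
updated. Repeating this gives convergence.

The left sides of \eqref{eq:col} and \eqref{eq:row} are the largest column sum and
the largest row sum of $\bm M$. These are operator norms of $\bm M$, so each is at
least $\rho(\bm M)$.
\end{proof}

\begin{rem}
Conditions \eqref{eq:col} and \eqref{eq:row} are those of the corollary in
\cite{liu}. We always have $\rho(\bm M)\le\lambda^*$, and
Corollary~\ref{cor:rho} covers cases that Theorem~\ref{thm:main} does not. On a
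star with three leaves, with all $\alpha_{ts}=1$ and all $\tau_{ts}=\tau>1/2$, we
have $\bm M^2=0$ but $\lambda^*=2\tau>1$.
\end{rem}

\section{Conclusion}
We have proved the convergence theorem for $\alpha$-BP by comparing two sets of
messages directly. The only nonlinear estimate is \eqref{eq:key}, and the factor
$\tanh|\alpha_{ts}\theta_{ts}|$ appears there as the largest of the numbers
$|\tau_{ts}|,|\tau_{ts}|^3,|\tau_{ts}|^5,\dots$. Like the theorem itself, the
argument concerns binary variables.

\appendices
\section{Related Proofs}
Nothing in this appendix is used above. The bound in \eqref{eq:key} is known, and
we describe here how it has been reached before. Comparing power series term by
term is a standard device. We have not seen it applied to this bound, although so
elementary an argument may have been noticed elsewhere.

\subsection{Proofs by Differentiation}
Mooij and Kappen \cite[Section~III]{mooij} obtain \eqref{eq:F} for
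$\alpha_{ts}=1$ and then take three steps. They compute the Jacobian and factor it
into a constant matrix and a diagonal matrix that depends on the messages. They
find the supremum of the diagonal entries over all messages. Finally they return
from derivatives to differences by the mean value inequality in a normed space.
Bouttier et al.\ \cite{bouttier} follow this argument.

Liu et al.\ \cite{liu} take the corresponding steps one coordinate at a time, in
the variables $2z_{ts}$. They import two auxiliary functions from \cite{roosta}
to express and bound the derivative.

All of these proofs begin with a change of variables and end with a contraction
argument, as ours does. The three steps in between are replaced by
\eqref{eq:key}, which concerns differences from the start.

\subsection{Proofs by Projective Metrics}
The bound in \eqref{eq:key} is also the case of Birkhoff's contraction theorem
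\cite{birkhoff} for the matrix
\[
  \begin{pmatrix}1+\tau&1-\tau\\ 1-\tau&1+\tau\end{pmatrix}.
\]
Quoting that theorem would only move the estimate into its proof. Cohen and
Fausti \cite{cohen}, for instance, derive Birkhoff's theorem by first proving a
nonlinear inequality between projective distances and then using the concavity
of $\tanh$. Similarly, Ihler et al.\ \cite{ihler} first bound the outgoing error of
a BP message by a nonlinear function of the incoming error, and then study the
slope of that function. These arguments cover larger state spaces. For binary
variables, \eqref{eq:key} gives the linear bound with no intermediate inequality.

\end{document}
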